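# The Worst-Case Cost of Merging Binary Attribute Hierarchies in Privacy-Aware Mobile Advertising

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the ad delivery framework of Götz and Nath, a user reports a generalized context and receives a short list of ads. The generalizations of the individual attributes form a lattice, from which one fixed context hierarchy is chosen. We determine the worst-case revenue loss caused by this choice, for binary attribute hierarchies and known click statistics. Suppose users disclose up to $\log_2 M$ bits and the list length varies by a factor of up to $K$. Then the best hierarchy that refines the attributes in a fixed order loses, up to absolute constants, a factor of**

$$\max_{d\in\{2,3,\dots\}}\ \min\{M,(MK)^{1/d}\}^{1-1/d}$$

**against the lattice. This is $M^{1/4}$ for a fixed list length, and $M^{1-1/d}$ when $K=M^{d-1}$. For $K\le M^{5/4}$ the same bound is tight even if the order may depend on the bits already disclosed. For a fixed list length we also analyze two remedies. Keeping $h$ fixed orders reduces the worst-case loss to $\Theta(M^{1/(2h+2)})$. With one order, lists must be $M^{1/2-o(1)}$ times longer to make the loss constant, and a factor of $O(M^{1/2})$ removes it.**

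## I. Introduction

A phone knows many attributes of its owner's situation, such as her location, activity and interests. Götz and Nath [8] proposed a way to target ads on these attributes while limiting disclosure. The user coarsens each attribute and sends the result to a server. The server answers with $k$ ads, and the phone displays the one that best suits the exact context. The user sets the amount of disclosure, and the network load sets $k$.

Each attribute has its own hierarchy, so the possible coarsenings form a lattice. Götz and Nath merge the attribute hierarchies into a single *context hierarchy*, which in their experiments is a chain through this lattice. They gather click statistics along this hierarchy and recommend that users report one of its nodes. They also remark that working with the hierarchy in place of the lattice made little difference on their data [8, Section V-D, footnotes 6 and 7].

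We ask what can be guaranteed about this step. The difficulty is that a hierarchy cannot take a disclosure back. A cautious user may be served best by revealing her taste in food, and a more open user by revealing her exact street corner. If the hierarchy starts with food, the second user spends part of her privacy budget on an attribute that no longer matters.

We show that the loss can be polynomial in the number of generalized contexts, and we find the exact exponent. Throughout, attribute hierarchies are binary, the statistics are known, and the context hierarchy is deterministic. Let users disclose at most $\log_2 M$ bits, let the list length vary by a factor of at most $K$, and define

$$\Phi(M,K)=\max_{d\in\{2,3,\dots\}}\ \min\{M,(MK)^{1/d}\}^{1-1/d}.$$

As $K$ grows, $\Phi$ alternates between rising and constant pieces:

| Range of $K$ | $[1,M]$ | $[M,M^{5/4}]$ | $[M^{5/4},M^2]$ | $[M^2,M^{23/9}]$ | $\cdots$ |
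|---|---|---|---|---|---|
| $\Phi(M,K)$ | $(MK)^{1/4}$ | $M^{1/2}$ | $(MK)^{2/9}$ | $M^{2/3}$ | $\cdots$ |

Our contributions are as follows:

- We construct instances with independent uniform attributes on which every chain loses a factor of at least $\Phi/4$ (Section IV).
- We give an algorithm that finds, on every instance, a chain losing at most $8\Phi$ (Section IV-A).
- For a fixed list length, we determine how much additional chains help, and the exponent of the extra communication that compensates for having only one (Section IV-B).
- We prove lower bounds for hierarchies that choose the next attribute separately at each generalized context. They match $\Phi$ up to a constant whenever $K\le M^{5/4}$ (Section V).

The lower bounds need no complexity assumption. They concern worst-case instances and do not contradict the measurements in [8].

## II. Related Work

**Private Ad Delivery.** The closest work is [8], from which we take the model. It gives a tight $(1-1/e)$-approximation for selecting ads once the generalized context is given, but no bound on the effect of the hierarchy. Goel et al. [7] find optimal mechanisms for returning several results to a user on the real line under geographic differential privacy. They optimize for one privacy level and one list length at a time. We know of no earlier worst-case comparison of a merged hierarchy with the lattice for this objective.

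**Generalization and Multi-Level Release.** The generalization lattice comes from work on anonymity [10], [11], where one searches it for a node that meets a given requirement. Several randomized mechanisms can serve many privacy levels at once without any loss, including Laplace and Gaussian noise and uniform perturbation [1], [9], [12]. Our results show that attribute generalization is far from having this property.

**Nested Solutions.** It is classical that the best feature subsets of different sizes need not be nested [5]. Comparing one nested sequence with the optimum of every size is standard in hierarchical clustering [2], [6] and incremental optimization [3], [4]. We borrow this criterion from that literature, along with the idea of placing competing solutions at geometrically separated scales. The loss there is a constant, thanks to the triangle inequality or to conditions on the objective such as subadditivity. Our objective can double with each disclosed bit, so those guarantees do not apply. It also has a second parameter, the list length.

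## III. The Framework

A context $c$ is a tuple of attributes, drawn from a known distribution. Each attribute is a bit string of fixed length and is generalized by keeping a prefix. Displaying ad $a$ in context $c$ earns $v(c,a)=p_a\cdot\mathsf{CTR}(a|c)\ge0$, the price per click times the click-through rate. We assume that some ad has positive expected revenue. Logarithms are to base 2.

### A. Desiderata for a Hierarchy

► **Privacy:** A *node* $u=(u_1,u_2,\dots)$ of the lattice reveals the first $u_i$ bits of attribute $i$. Its size is $|u|=\sum_i u_i$, and it divides the contexts into $2^{|u|}$ *cells*. We write $u'\le u$ for the coordinatewise order. A user at *level* $b$ accepts nodes of size at most $b$. We support the levels $0,\dots,B$, where $M=2^B\ge2$.

All our lower bounds use the uniform distribution. There, level $b$ means exactly that the user hides among at least a $2^{-b}$ fraction of the population.

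► **Efficiency:** The server sends at most $k$ ads, where $k_0\le k\le Kk_0$. Here $k_0=2^\lambda$ and $K=2^L$ for integers $\lambda,L\ge0$. The case $K=1$ is a list length fixed in advance. We write $N=B+L$.

► **Revenue:** The server chooses the best list for each cell $\hat c$, and the client displays the best ad on it:

$$\mathsf{Rev}(u,k)=\sum_{\hat c}\ \max_{|A|\le k}\ \sum_{c\in\hat c}\Pr[c]\max_{a\in A}v(c,a).$$

With the whole lattice available, the revenue at level $b$ is $\mathsf{OPT}(b,k)=\max_{|u|\le b}\mathsf{Rev}(u,k)$.

### B. Trade-Offs

A withheld bit can be paid for by doubling the list or by halving the revenue.

*Fact 3.1:* $\mathsf{Rev}$ is nondecreasing in both arguments. For $u'\le u$ and all $k,k'$,

$$\mathsf{Rev}(u',k')\ge\min\Big\{1,\frac{k'}{2^{|u|-|u'|}\,k}\Big\}\,\mathsf{Rev}(u,k).$$

*Proof:* Monotonicity is immediate. A cell of $u'$ is a union of $2^{|u|-|u'|}$ cells of $u$. Pool their optimal lists, credit the revenue of each context to its best ad in the pool, and keep the $k'$ ads with the most credit. ∎

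### C. Our Optimization Goal

*Definition 1:* A *chain* is a sequence of nodes $u^0\le u^1\le\dots\le u^B$ with $|u^b|\le b$. Its *loss* is

$$\max_{0\le b\le B,\ \ k_0\le k\le Kk_0}\ \frac{\mathsf{OPT}(b,k)}{\mathsf{Rev}(u^b,k)}.$$

We seek a chain of minimum loss. By Fact 3.1, disclosing nothing has loss at most $M$.

As an example, take $k=1$, $B=4\alpha$, and two independent uniform attributes with $2\alpha$ and $4\alpha$ bits. There is an ad for each value of each attribute. It earns $1$ if it matches the first attribute and $2^\alpha$ if it matches the second. Then

$$\mathsf{Rev}(u,1)=\max\{2^{u_1-2\alpha},\,2^{u_2-3\alpha}\}.$$

A chain with $u_1\le\alpha$ at level $2\alpha$ earns at most $2^{-\alpha}$ there, while the lattice earns $1$. Any other chain has $u_2<3\alpha$ at level $4\alpha$ and earns at most $1$, while the lattice earns $2^\alpha$. Every chain therefore loses at least $M^{1/4}$.

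## IV. Optimization Algorithms

We begin with the general lower bound and then match it with an algorithm. Write

$$\alpha^*=\log\Phi(M,K)=\max_{d\ge2}\,(1-1/d)\min\{B,N/d\}.$$

For positive integers $n_1<\dots<n_d$ and a real $\alpha>0$, define an instance $I(n,\alpha)$ as follows. It has $d$ independent uniform attributes, and attribute $j$ has $n_j+\lambda$ bits. For each value of attribute $j$ there is an ad that earns $2^{j\alpha}$ when the attribute has this value, and nothing otherwise.

*Lemma 4.1:* In $I(n,\alpha)$ the following hold for integers $b,\kappa\ge0$.

(a) If $b+\kappa=n_j$, then $\mathsf{OPT}(b,k_02^\kappa)\ge2^{j\alpha}$.

(b) If $\mathsf{Rev}(u,k_02^\kappa)>2\cdot2^{(j-1)\alpha}$, then some $i\ge j$ satisfies $u_i>n_i-\kappa-(i-j+1)\alpha$.

*Proof:* For (a), reveal $b$ bits of attribute $j$ and send the ads for all $k_02^\kappa$ completions.

For (b), the ads for attributes below $j$ earn at most $2^{(j-1)\alpha}$ in any context. Given the cell, an ad for attribute $i$ matches with probability at most $2^{u_i-n_i-\lambda}$. Hence

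$$\mathsf{Rev}(u,k_02^\kappa)\le2^{(j-1)\alpha}+\max_{i\ge j}2^{i\alpha+\kappa+u_i-n_i},$$

and the claim follows. ∎

*Theorem 4.2:* For all $M$, $K$ and $k_0$ there is an instance on which every chain has loss at least $\Phi(M,K)/4$.

*Proof:* Let $d$ be the smallest maximizer in the definition of $\alpha^*$. The function $(x-1)/x^2$ decreases for $x\ge2$, so either $d=2$ or $d-1<N/B$. In both cases $(d-2)B\le L$.

Let $y=\lfloor\min\{B,N/d\}\rfloor$ and $\alpha=(1-1/d)y$, so that $\alpha>\alpha^*-1$. If $y=0$, then $\Phi<2$ and there is nothing to prove. Otherwise take $I(n,\alpha)$ with $n_j=jy$, and suppose some chain has loss less than $2^\alpha/2$.

For $j<d$, apply Lemma 4.1 with $b=y$ and $\kappa=(j-1)y\le L$. It gives an index $i(j)\ge j$ such that

$$u^y_{i(j)}>(i(j)-j+1)\,y/d.$$

Start with $j=1$, and repeatedly replace $j$ by $i(j)+1$ as long as $j<d$. This produces disjoint intervals $[j,i(j)]$ that cover either $\{1,\dots,d\}$ or $\{1,\dots,d-1\}$.

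In the first case, summing over the intervals gives $|u^y|>y$, which is impossible. In the second case, $u^y$ spends more than $(d-1)y/d=\alpha$ bits on the attributes below $d$. Now apply Lemma 4.1 with $j=d$, $b=\min\{B,dy\}\ge y$ and $\kappa=dy-b\le L$. It gives $u^b_d>b-\alpha$. Since $u^b\ge u^y$, we obtain $|u^b|>b$, again a contradiction. ∎

### A. Approximation Algorithm

We turn the construction of a chain into a scheduling problem. Let $\alpha=\lceil\alpha^*\rceil$. Create a *job* $t$ for each pair of integers $(b_t,\kappa_t)$ with $\alpha<b_t\le B$ and $0\le\kappa_t\le L$. Let $u(t)$ be a node attaining $\mathsf{OPT}(b_t,k_02^{\kappa_t})$, and put

$$\omega_t=\lfloor\log\mathsf{OPT}(b_t,k_02^{\kappa_t})\rfloor,\qquad\psi_t=\kappa_t-\omega_t,\qquad\varphi_t=b_t+\psi_t.$$

For each job $t$, fix a path from the zero node to $u(t)$ that adds one bit at a time. A step of *work* on $t$ advances one bit along this path, unless its end has been reached. A *schedule* assigns each time step to at most one job. It defines a chain, in which $u^b$ is the coordinatewise maximum of the positions reached on all paths after $b$ steps.

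---

**Algorithm 1** Merging attribute hierarchies into a chain.

**Merge**(instance, $B$, $L$, $k_0$)

1. Set $\alpha=\lceil\alpha^*\rceil$. If $B\le\alpha$, return any chain.
2. Compute $u(t)$ and $\omega_t$ for every job $t$.
3. Let $d\ge2$ be the smallest integer with $B/\alpha>d/(d-1)$.
4. Build the schedule of Lemma 4.4 if $d=2$, and that of Lemma 4.5 otherwise.
5. Return the chain of this schedule.

---

The algorithm exploits that work on one job also benefits others. Define

$$\mathrm{cost}(s,t)=\varphi_s-\psi_t-\alpha.$$

We say that $s$ *serves* $t$ if three conditions hold:

- **(V)** Value: $\omega_s\ge\omega_t-\alpha$.
- **(C)** Capacity: $\mathrm{cost}(s,t)\le b_s$.
- **(D)** Deadline: $s$ has received at least $\mathrm{cost}(s,t)$ work by time $b_t$.

*Fact 4.3:* If some job serves $t$, then $\mathsf{Rev}(u^{b_t},k_02^{\kappa_t})\ge2^{\omega_t-\alpha}$.

*Proof:* Let $s$ serve $t$. By (C) and (D), at most $b_s-\mathrm{cost}(s,t)$ bits of $u(s)$ are missing at time $b_t$. By Fact 3.1, the logarithm of the revenue is at least

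$$\min\{\omega_s,\ \omega_s+\kappa_t-\kappa_s-b_s+\mathrm{cost}(s,t)\}=\min\{\omega_s,\ \omega_t-\alpha\}.$$

By (V), this equals $\omega_t-\alpha$. ∎

It remains to serve every job. **For the next two lemmas we rescale.** We divide time and all of $B,L,N,b_t,\kappa_t,\omega_t$ by $\alpha$, so that $\alpha=1$ and every $b_t>1$. We also shift all $\omega_t$ by a common amount so that their maximum is $0$, attained by a job $z$. Neither change affects (V), (C) or (D). We then have

$$\psi_t\ge-\omega_t,\qquad\psi_z\le L,\qquad\varphi_z\le N,$$

$$\mathrm{cost}(s,t)=(b_s-1)+\psi_s-\psi_t=(b_t-1)+\varphi_s-\varphi_t.$$

The last line yields two rules that we use throughout.

- Condition (C) holds if $\psi_s\le\psi_t+1$, or if $\mathrm{cost}(s,t)\le1$.
- Suppose $s$ eventually receives $\mathrm{cost}(s,t)$ work, and at most $W$ time goes to other jobs before then. Condition (D) holds if $W+\varphi_s-\varphi_t\le1$, or if $W+\mathrm{cost}(s,t)\le1$.

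*Lemma 4.4:* If $L\le2$ and $N\le4$, then some schedule serves every job.

*Proof:* Let $a$ minimize $\psi$. Call a job *top* if $\omega\ge-1$, and *safe* if $\psi\le\psi_a+1$. A safe top job satisfies (V) and (C) for every $t$.

There is a safe top job with $\varphi\le4$. If $z$ is safe, it qualifies. Otherwise $\psi_a<\psi_z-1\le L-1\le1$, so $a$ is top and $\varphi_a\le B+L-1\le3$.

Let $s$ minimize $\varphi$ among the safe top jobs, so $\varphi_s\le4$. Let $r$ minimize $\varphi$ among all jobs. If $\varphi_s-\varphi_r\le1$, working only on $s$ serves every job. So assume $\varphi_r<\varphi_s-1$. Then

$$\omega_r\ge-\psi_r=b_r-\varphi_r>2-\varphi_s\ge-2.\tag{1}$$

Work on $s$ for one unit of time, then on $r$ for one unit, and then on $s$ from there on. Job $s$ serves every $t$ with $\mathrm{cost}(s,t)\le1$ or $\varphi_t\ge\varphi_s$. For any other job $t$, we claim that

$$\omega_t\le\omega_r+1\quad\text{and}\quad\mathrm{cost}(s,t)\le2.\tag{2}$$

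Since $\varphi_t<\varphi_s$, job $t$ is not both top and safe.

*If $t$ is not top,* then $\omega_t<-1<\omega_r+1$ by (1). Also $\psi_t>1$, so $\mathrm{cost}(s,t)\le2$.

*If $t$ is not safe,* then $1<\mathrm{cost}(s,t)<\varphi_s-\psi_a-2$. Hence $\psi_a<1$, so $a$ is top, and therefore $\varphi_s\le\varphi_a\le B+\psi_a$. This gives $\mathrm{cost}(s,t)<B-2\le2$. Together with (1), it also gives

$$\omega_t=\kappa_t-\psi_t<L-\psi_a-1\le N-\varphi_s-1\le3-\varphi_s<\omega_r+1.$$

This proves (2). Consequently $r$ satisfies (V) for $t$, and $\mathrm{cost}(r,t)<\mathrm{cost}(s,t)-1\le1$. So (C) holds and one unit of work on $r$ is enough. Finally, (D) holds with $W=1$ because $\varphi_r\le\varphi_t$. ∎

*Lemma 4.5:* Let $d\ge3$. If $(d-2)(B-1)\le1$, $L<d$ and $N\le d^2/(d-1)$, then some schedule serves every job.

*Proof:* Note that $B-1\le1$. Divide the jobs into groups

$$G_i=\{t:-i<\omega_t\le-(i-1)\},\qquad i=1,2,\dots$$

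A job in $G_i$ has $\psi\ge i-1$, and it satisfies (V) for all jobs in $G_i,G_{i+1},\dots$

*Case 1: some job has $\psi<d-1$.* Let $a$ minimize $\psi$. Then $a\in G_i$ for some $i\le d-1$, and $\mathrm{cost}(a,t)\le B-1\le1$ for all $t$. Work on $a$ for time $B-1$. This serves $G_i,G_{i+1},\dots$

Next, for each nonempty $G_j$ with $j<i$, work for time $B-1$ on a job $s$ that minimizes $\varphi$ in $G_j$. For $t\in G_j$ we have $\mathrm{cost}(s,t)\le B-1\le1$ and $\varphi_s\le\varphi_t$. The preceding phases take time at most $(d-2)(B-1)\le1$. So $s$ serves $G_j$.

*Case 2: every job has $\psi\ge d-1$.* Now $\mathrm{cost}(s,t)\le\varphi_s-d$ for all $s,t$. Call $t$ *light* if $\psi_t\ge d$, and *heavy* otherwise. For light $t$ we have the stronger bound $\mathrm{cost}(s,t)\le\varphi_s-d-1$. Heavy jobs lie in $G_1\cup\dots\cup G_d$ and satisfy (C) for every $t$. The job $z\in G_1$ is heavy because $L<d$.

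For $1\le i\le d$, let $s_i$ minimize $\varphi$ among the heavy jobs of $G_1\cup\dots\cup G_i$. Put $e_i=\varphi_{s_i}-d$ and $e_{d+1}=0$. Then

$$\frac d{d-1}\ge N-d\ge e_1\ge e_2\ge\dots\ge e_d>0.$$

If $e_1\le1$, working only on $s_1$ serves every job. Otherwise put $\eta=e_1-1>0$. We have $(d-1)\eta\le1$, and hence $e_1\ge d\eta$. The $d$ gaps $e_i-e_{i+1}$ sum to $e_1$, so one of them is at least $\eta$. Let $i$ be the *largest* index of such a gap. All later gaps are smaller than $\eta$, so

$$e_{i+1}+e_1-e_i\le1\qquad\text{and}\qquad e_{i+1}\le(d-i)\eta\le1-(i-1)\eta.\tag{3}$$

If $i<d$, begin by working on $s_{i+1}$ for time $e_{i+1}\le1$. This serves $G_{i+1},G_{i+2},\dots$ If $i=d$, this phase is empty, and those groups contain only light jobs. The rest of the schedule depends on $i$.

- If $i\ge2$, work on $s_1$, which satisfies (V) and (C) for every job. By the first part of (3), it meets the deadline of every heavy job in $G_1\cup\dots\cup G_i$. A light job needs at most $\eta$ work on $s_1$. By the second part of (3), this work is complete by time $e_{i+1}+\eta\le1$.
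- If $i=1$, work on a job $s$ that minimizes $\varphi$ over all of $G_1$. For $t\in G_1$ we have $\mathrm{cost}(s,t)\le B-1\le1$, $\varphi_s\le\varphi_t$ and $W=e_2\le1$. So $s$ serves $G_1$.

In both cases every job is served. ∎

We can now prove the guarantee that matches Theorem 4.2.

*Theorem 4.6:* On every instance, Merge returns a chain with loss at most $8\,\Phi(M,K)$.

*Proof:* Suppose there are jobs, and use the rescaled units. Since $\alpha\ge\alpha^*$, every $d\ge2$ satisfies $B\le d/(d-1)$ or $N\le d^2/(d-1)$. The $d$ chosen in Step 3 violates the first inequality. Hence $N\le d^2/(d-1)$ and $L=N-B<d$. If $d\ge3$, minimality gives $B\le(d-1)/(d-2)$, that is, $(d-2)(B-1)\le1$. So the lemma invoked in Step 4 applies.

Return to the original units. Every finite phase has length $\alpha$, $B-\alpha$ or $\alpha e_i$. These are integers, so the schedule defines a chain.

Fix $b$ and $k$. Let $\kappa=\lfloor\log(k/k_0)\rfloor$ and $\omega=\lfloor\log\mathsf{OPT}(b,k_02^\kappa)\rfloor$. Fact 3.1 gives $\mathsf{OPT}(b,k)\le4\cdot2^\omega$. Also $\mathsf{Rev}(u^b,k)\ge2^{\omega-\alpha}$. This follows from Fact 4.3 if $b>\alpha$, and from Fact 3.1 applied to the zero node if $b\le\alpha$. The loss is thus at most $4\cdot2^\alpha\le8\Phi$. ∎

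For a constant number of attributes, Step 2 can enumerate the lattice. It may evaluate each node with the polynomial-time greedy algorithm of [8, Theorem 4.5], which achieves a $(1-1/e)$ fraction of $\mathsf{Rev}(u,k)$. Lemmas 4.4 and 4.5 assume nothing about the numbers $\omega_t$, so this increases the bound only by the factor $e/(e-1)$.

### B. Extensions

We consider two ways to reduce the loss when the list length is fixed ($K=1$).

**Several Hierarchies.** The server can maintain $h$ chains and use the best of them at each level.

*Proposition 4.7:* Let $K=1$. Every instance has $h$ chains whose joint loss is at most $16M^{1/(2h+2)}$. On some instance, any $h$ chains have joint loss at least $M^{1/(2h+2)}/4$.

*Proof:* For the upper bound let $\alpha=\lceil B/(2h+2)\rceil$. By Theorem 4.6, one chain loses at most $8\cdot2^\alpha$ on the levels up to $4\alpha$. For $j=2,\dots,h$, let chain $j$ go straight to an optimal node of level $(2j+1)\alpha$. By Fact 3.1, it loses at most $2^\alpha$ on the levels from $2j\alpha$ to $(2j+2)\alpha$.

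For the lower bound let $\alpha=\lfloor B/(2h+2)\rfloor$, which we may assume is positive. Take $I(n,\alpha)$ with $n_j=2j\alpha$ for $j\le h+1$. If the joint loss is less than $2^\alpha/2$, then a single chain achieves this at two levels $n_j<n_{j'}$.

At level $n_j$, Lemma 4.1 gives $i\ge j$ with $u_i>(i+j-1)\alpha$. As $u_i\le2j\alpha$, this forces $i=j$, so $u_j>n_j-\alpha\ge\alpha$. In the same way, $u_{j'}>n_{j'}-\alpha$ at level $n_{j'}$. The node at that level then has more than $n_{j'}$ bits, a contradiction. ∎

**Longer Lists.** Alternatively, the server can keep one chain and send $2^\beta$ times as many ads as the lattice is allowed, for an integer $\beta\ge0$.

*Proposition 4.8:* (a) If $\beta\ge B/2$, every instance has a chain with $\mathsf{Rev}(u^b,k_02^\beta)\ge\mathsf{OPT}(b,k_0)$ for all $b\le B$.

(b) If $\alpha\ge1$ and $\beta\le B/2-5\sqrt{\alpha B}$, there is an instance on which every chain has a level $b\le B$ with $\mathsf{Rev}(u^b,k_02^\beta)\le2^{1-\alpha}\,\mathsf{OPT}(b,k_0)$.

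*Proof:* (a) Go straight to an optimal node of level $B$, and use Fact 3.1. For $b\ge B-\beta$, the longer list makes up for the missing bits of this node. For $b\le\beta$, it makes up for all bits of an optimal node of level $b$.

(b) Put

$$r=\sqrt{\alpha B},\qquad d=\Big\lceil\sqrt{B/\alpha}\Big\rceil+1,\qquad\Delta=\Big\lceil\frac{\beta+d\alpha}{d-1}\Big\rceil,$$

and take $I(n,\alpha)$ with $n_j=\beta+j\Delta$. The hypothesis implies $1\le\alpha\le r$. Hence $d\alpha\le3r$, $d-1\le2r$ and $\alpha\le\Delta\le4r$. It follows that

$$n_d\le2\beta+d\alpha+(d-1)+\Delta\le2\beta+9r\le B.$$

Suppose a chain exceeds the stated bound at every level $n_j$. By Lemma 4.1, for each $j$ there is $i=i(j)\ge j$ with

$$u^{n_j}_i>i\Delta-(i-j+1)\alpha.$$

Let $j$ be the smallest index with $i(j)=d$. At level $n_j$, the attributes below $d$ hold at least $(j-1)(\Delta-\alpha)$ bits. This is trivial for $j=1$. For $j>1$ it follows from the inequality for $j-1$, since $j-1\le i(j-1)<d$. Therefore

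$$|u^{n_j}|>(j-1)(\Delta-\alpha)+d\Delta-(d-j+1)\alpha=j\Delta+(d-1)\Delta-d\alpha\ge n_j,$$

a contradiction. ∎

In particular, reducing the worst-case loss to $M^{o(1)}$ requires lists that are $M^{1/2-o(1)}$ times longer.

## V. Context-Dependent Hierarchies

The experiments in [8] use a chain, but the framework allows the choice of attribute to vary from one generalized context to another. We model this by an *adaptive hierarchy*. This is a fixed binary tree in which every internal vertex selects an attribute and branches on its next undisclosed bit. A user at level $b$ reports the vertex she reaches after $b$ steps, or her leaf if she reaches it earlier. Revenue and loss are defined as before, and the benchmark is still the lattice.

An adaptive hierarchy can use a few random-looking bits to split the population and then devote each part to a different attribute. We prevent this by placing all informative bits behind bits on which the valuable contexts agree.

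*Theorem 5.1:* Let $d\ge2$ and $g\ge1$ be integers with $dg\le B$ and $(d+2(d-1)^2)g\le N$. There is an instance with $d$ independent uniform attributes on which every adaptive hierarchy has loss at least $2^{(d-1)g}/5$.

*Proof:* Put $\alpha=(d-1)g$ and $n_j=dg+2\alpha(j-1)$, so that $n_d\le N$. Attribute $j$ has $n_j+\lambda$ bits. We call the first $g$ of them its *gate* and the others its *payload*.

Let $P_j$ be the set of contexts in which every bit outside payload $j$ is zero, in all attributes. Thus $|P_j|=k_02^{n_j-g}$. For each $c\in P_j$ there is an ad of *type* $j$ that earns $2^{j\alpha}/\Pr[P_j]$ in context $c$ and nothing elsewhere.

Fix an adaptive hierarchy and follow the path of the all-zero context. Let $\tau_i$ be the number of bits revealed on this path before the first payload bit of attribute $i$, with $\tau_i=\infty$ if there is none. Every $\tau_i$ is at least $g$. Moreover, some $j$ has $\tau_j\ge dg$, because all $d$ gates are read before the last payload is reached.

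For this $j$, let $b=\min\{B,n_j\}\ge dg$ and $\kappa=n_j-b\le L$. The lattice node that reveals $b$ bits of attribute $j$ has at most $k_02^\kappa$ contexts of $P_j$ in each cell. Hence $\mathsf{OPT}(b,k_02^\kappa)\ge2^{j\alpha}$.

All contexts of $P_i$ follow the all-zero path until payload $i$ is reached. So at most $2^{\max\{0,b-\tau_i\}}$ cells of level $b$ meet $P_i$, and each cell receives at most $k_02^\kappa$ ads. The ads of type $i$ therefore earn at most

$$2^{i\alpha}\min\big\{1,\ 2^{\max\{0,b-\tau_i\}+\kappa-n_i+g}\big\}.$$

For $i=j$ this is at most $2^{(j-1)\alpha}$, since $\tau_j\ge dg$. For $i>j$ it is at most $2^{i\alpha+n_j-n_i}=2^{j\alpha-(i-j)\alpha}$, since $\tau_i\ge g$. For $i<j$ it is at most $2^{j\alpha-(j-i)\alpha}$. As $\alpha\ge1$, the sum over all types is at most $5\cdot2^{(j-1)\alpha}$. ∎

*Corollary 5.2:* If $K\le M^{5/4}$, the worst-case loss of the best adaptive hierarchy lies between $\Phi(M,K)/10$ and $8\,\Phi(M,K)$, and two attributes suffice for the lower bound. If $K\ge M^{2d-3}$ for an integer $d\ge2$, the worst-case loss is at least $M^{1-1/d}/(5\cdot2^{d-1})$.

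*Proof:* The upper bound is Theorem 4.6, because an adaptive hierarchy can follow a chain.

If $K\le M^{5/4}$, each term of $\alpha^*$ with $d\ge3$ is at most $2N/9\le\min\{B/2,N/4\}$. Hence $\alpha^*=\min\{B/2,N/4\}$. Apply Theorem 5.1 with $d=2$ and $g=\lfloor\alpha^*\rfloor$.

For the last claim take $g=\lfloor B/d\rfloor$. Theorem 5.1 applies because $d+2(d-1)^2\le d(2d-2)$ and $N\ge(2d-2)B$. Both lower bounds are trivial when $g=0$. ∎

## VI. Conclusion

We determined, up to absolute constants, the worst-case revenue lost by replacing a lattice of binary attribute generalizations with one chain. The loss is $\Theta(M^{1/4})$ for a fixed list length. As the range of list lengths widens, its exponent tends to that of disclosing nothing at all. For $K\le M^{5/4}$, context-dependent hierarchies do no better in the worst case.

Our lower bounds apply to fixed hierarchies built from the given attributes. They do not cover randomized reports or arbitrary regroupings of contexts. For adaptive hierarchies with $K>M^{5/4}$, Theorems 4.6 and 5.1 leave a gap, and the exact exponent remains open.
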